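\documentclass[oneside, reqno, 12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE\bf Wealth-Dependent Equilibria in\\[2mm] Merton's Problem without Commitment}

\vspace{0.8cm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\noindent{\bf Abstract.}
Ekeland and Pirvu found that the infinite horizon Merton problem with non-exponential discounting can have two equilibrium policies which are linear in wealth. We ask what lies between them. The utility is $c^p/p$ with $0<p<1$, and the discount function is a finite mixture of exponentials. We show that, whenever there are two linear equilibria, every intermediate consumption rate is played, at any prescribed wealth, by some smooth stationary equilibrium. These equilibria are not linear and do not hold Merton's portfolio. We then take two exponentials whose rates are a sufficiently small perturbation of Merton's critical discount rate, as in the example of Ekeland and Pirvu, and we find all stationary equilibria in a class of positive $C^1$ policies. In this regime there is none unless there is a linear one, and there is exactly one if and only if the problem with commitment has a finite value. When there are two linear equilibria, there are exactly two others up to a change of scale. One of them follows the high consumption rate in the limit of small wealth and the low one in the limit of large wealth. In that case the equilibria are Pareto ranked and their payoffs are unbounded.

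\section{Introduction}

An investor whose discount function is not exponential disagrees with her future selves. Since Strotz \cite{Str}, the usual way to describe her behavior has been to treat these selves as the players of a game. Ekeland and Pirvu \cite{EP} brought this approach to the portfolio problem of Merton \cite{Mer}. With an infinite horizon, a power utility and a mixture of two exponential discount functions, they found parameters for which the game has two equilibria. Both keep Merton's proportion of wealth in the stock and both consume a constant fraction of wealth, but the fractions $z_-<z_+$ are different.

Does the investor have to choose between them, or can she follow one when she is poor and the other when she is rich? The model has no income and no borrowing limit that could single out a level of wealth. Nor can the two policies simply be pasted together, since the Brownian noise carries wealth across any threshold. We shall see that there is nevertheless always a continuum of equilibria between the two, and that in the example of \cite{EP} the answer to the second question is yes.

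\medskip
{\bf Existing Research}

Equilibria with a constant saving rate go back to Phelps and Pollak \cite{PP}. In deterministic models, many other Markov equilibria are known to exist. Krusell and Smith \cite{KS} construct a continuum of step function policies in discrete time. Ekeland and Lazrak \cite{EL} and Karp \cite{Kar} find indeterminacy in continuous time, and Cao and Werning \cite{CW} show which predictions on saving survive the multiplicity. In Bernheim, Ray and Yeltekin \cite{BRY} self-control depends on wealth, through a credit constraint and history dependent strategies. Noise can work in the opposite direction: Harris and Laibson \cite{HL} prove uniqueness in a model with Brownian returns, in the limit of instantaneous gratification.

For the Merton problem, most of the work after \cite{EP} concerns a finite horizon. General discount functions are treated in \cite{EP2}, \cite{EMP} and \cite{Yon}, and a general verification theory is given in \cite{BKM}. Mbodji and Pirvu \cite{MP} allow stochastic volatility and prove uniqueness among strategies whose proportions do not depend on wealth. Mbodji \cite{Mbo} considers more general utilities. In an infinite horizon, Chen, Li and Wang \cite{CLW} have recently obtained existence and non-existence results for linear-quadratic problems, within the class of linear feedbacks. We know of no earlier work which constructs, or rules out, nonlinear equilibria in the infinite horizon model of \cite{EP}.

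\medskip
{\bf Our Contributions}

We work with the utility $c^p/p$, $0<p<1$, with finite mixtures of exponentials, and with the regular stationary policies of Definition \ref{regular}.

Theorem \ref{between} has no smallness assumption. It says that in every market in which there are two linear equilibria, each consumption rate between $z_-$ and $z_+$ occurs in some equilibrium, and so does each payoff between the two linear payoffs. Thus the two equilibria of \cite{EP} are never the only ones.

Theorem \ref{all} lists all the regular equilibria for a mixture of two exponentials whose rates are a small perturbation of the critical rate, that is, the rate at which Merton's value becomes infinite. This covers the example of \cite{EP}, and it contains a uniqueness and a non-existence statement that do not presuppose linearity. In the example, the investor's poverty can bring either a higher or a lower consumption rate. Her stock holding is then respectively above or below Merton's, at every level of wealth.

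Several of our tools are borrowed. Consumption is used as the independent variable, as in Karatzas, Lehoczky, Sethi and Shreve \cite{KLSS}. The weighted discount rate which then appears is a relative of the ones in \cite{MP} and \cite{Mbo}. The proof of Theorem \ref{between} is a degree argument in the spirit of Conley \cite{Con} and Srzednicki \cite{Srz}. The proof of Theorem \ref{all} uses a slow manifold \cite{Fen}, \cite{Sak} and standard ideas on planar cooperative systems \cite{Smi}. What makes these tools applicable is Proposition \ref{reduction}: when the value with commitment is infinite, the equilibria are exactly the orbits of an autonomous system which never leave a certain convex cone.

\medskip
{\bf Organization of the paper}

Section 2 sets up the model. Section 3 deals with finite mixtures of exponentials and Section 4 with the classification for two exponentials. Section 5 concludes. The proofs are collected in the Appendix.

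\section{The model and problem formulation}

\subsection{Financial Market}
There is a bank account with interest rate $r>0$, and a stock with excess return $\mu>0$ and volatility $\sigma>0$, driven by a Brownian motion $W$. An investor who keeps the proportion $\zeta(t)$ of her wealth in the stock and consumes at the rate $c(t)$ per unit of wealth has the wealth dynamics
\begin{equation}\label{wealth0}
dX(t)=X(t)\big[(r+\mu\zeta(t)-c(t))\,dt+\sigma\zeta(t)\,dW(t)\big].
\end{equation}

\subsection{Utility Function}
The utility of consumption is $U(c)=c^p/p$ with $0<p<1$. We use the constants
$$
\nu\triangleq\frac{\mu}{(1-p)\sigma},\qquad D\triangleq\frac{\nu^2}{2},\qquad y\triangleq r+(1-p)D,\qquad b\triangleq r+D=y+pD.
$$
Merton's proportion is $\nu/\sigma$. Under this proportion and a constant consumption rate $c$, we have $\E X(t)^p=X(0)^pe^{p(y-c)t}$.

\subsection{Discount Function}
The discount function is
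\begin{equation}\label{h}
h(t)=\sum_{i=1}^n\lambda_ie^{-\rho_it},\qquad \rho_1>\dots>\rho_n>0,\qquad \lambda_i>0,\qquad\sum_{i=1}^n\lambda_i=1,
\end{equation}
with $n\ge2$. For $n=2$ it is of type I in the terminology of \cite{EP}. We put
$$
a_i\triangleq\rho_i-py,\qquad R_i\triangleq\frac{a_i}{1-p}.
$$
The critical discount rate is $py$. If $a_n>0$, an investor who can commit obtains at most Merton's value for the rate $\rho_n$, which is finite. If $a_n\le0$ her value is infinite, as one sees by letting a constant consumption rate decrease to $-a_n/p$.

\subsection{Equilibrium Policies}
A stationary policy $F=(F_1,F_2)$ gives the amount $F_1(x)$ invested in the stock and the consumption $F_2(x)$ at wealth $x$. Its wealth process and its payoff are
\begin{gather}\label{wealth}
dX=[rX+\mu F_1(X)-F_2(X)]\,dt+\sigma F_1(X)\,dW,\qquad X(0)=x,\\
v(x)\triangleq\E\int_0^\infty h(t)U(F_2(X(t)))\,dt.\notag
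\end{gather}

\begin{definition}\label{regular}
A policy $F$ is \emph{regular} if $F_1$ and $F_2$ are positive $C^1$ functions on $(0,\infty)$ and if, for every $x>0$, the solution of \eqref{wealth} stays in $(0,\infty)$ for all time and $v(x)<\infty$.
\end{definition}

No growth, monotonicity or concavity is assumed. Given bounded progressively measurable processes $\zeta$ and $c\ge0$, let $J_\delta(x,\zeta,c)$ be the payoff obtained by following \eqref{wealth0} on $[0,\delta]$ and the feedback $F$ afterwards.

\begin{definition}\label{equilibrium}
A regular policy is a \emph{regular equilibrium} if
$$
\liminf_{\delta\downarrow0}\frac{v(x)-J_\delta(x,\zeta,c)}{\delta}\ge0
$$
for all $x>0$ and all such $(\zeta,c)$.
\end{definition}

This is the notion of \cite{EL} and \cite{EP}, in the now usual form in which the deviation takes place on an initial interval and the later selves react to the wealth they inherit; see \cite{BKM}.

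\subsection{Objective}
If $F$ is a regular equilibrium, then so is each \emph{rescaling}
$$
F^\kappa(x)\triangleq F(\kappa x)/\kappa,\qquad\kappa>0.
$$
The linear policies are those fixed by all rescalings. The linear equilibria of \cite{EP} are $F(x)=(\nu x/\sigma,\,zx)$, where
\begin{equation}\label{Phi}
\Phi(z)\triangleq\sum_{i=1}^n\frac{\lambda_iz}{a_i+pz}=1,\qquad z>0,\qquad a_n+pz>0.
\end{equation}
As a function of $1/z$, the expression $\Phi=\sum_i\lambda_i/(p+a_i/z)$ is strictly convex, and it tends to $1/p>1$ as $1/z\to0$. It is strictly decreasing if $a_n\ge0$, with limit $0$ if $a_n>0$. Hence \eqref{Phi} has at most two solutions, and exactly one if $a_n>0$. If it has two, then $a_n<0$ and $\Phi'$ vanishes at neither.

Our objective is to find the equilibria that are not linear.

\section{Mixtures of Exponentials}

\subsection{An Autonomous System}
We take the logarithm of consumption, $\xi=\log F_2(x)$, as the independent variable. The unknown is $\omega=(\psi,\phi)\in\R^n\times\R^n$. Its meaning is that
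\begin{equation}\label{u}
u_i(\xi)\triangleq e^{p\xi}\psi_i(\xi)/p
\end{equation}
is the payoff of the policy when discounted at the single rate $\rho_i$, and that $u_i'=e^{p\xi}\phi_i$. Let
$$
\bar\phi\triangleq\sum_i\lambda_i\phi_i,\qquad
R(\phi)\triangleq\frac{\sum_i\lambda_iR_i|\phi_i|}{\sum_i\lambda_i|\phi_i|}\in[R_n,R_1],\qquad R(0)\triangleq R_n,
$$
and consider the system
\begin{equation}\label{sys}
\psi_i'=p(\phi_i-\psi_i),\qquad
D\phi_i'=\frac{\rho_i\psi_i-1}{p}-(y-R(\phi))\phi_i,\qquad i=1,\dots,n.
\end{equation}
The functions $R(\phi)\phi_i$ are homogeneous of degree one and globally Lipschitz, so \eqref{sys} defines a flow on $\R^{2n}$. The right-hand side is smooth in the interior $K^\circ$ of the cone
$$
K\triangleq\{(\psi,\phi):\ \psi_1,\dots,\psi_n\ge0,\quad0\le\phi_1\le\dots\le\phi_n\}.
$$
The ratio of wealth to consumption will be the affine function
$$
w(\omega)\triangleq\frac1r\left[\frac{\sum_i\lambda_i\rho_i\psi_i-1}{p}-(1-p)D\bar\phi+1\right].
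$$
With a solution $\omega:\R\to K$ we associate the diffusion
\begin{equation}\label{Xi}
d\Xi=B(\Xi)\,dt+\nu\,dW,\qquad B(\xi)\triangleq y-pD-R(\phi(\xi)),
\end{equation}
and the transversality condition
\begin{equation}\label{trans}
u_i(\xi)=\hat u_i(\xi)\triangleq\E_\xi\int_0^\infty e^{-\rho_it}U(e^{\Xi(t)})\,dt,\qquad \xi\in\R,\quad i=1,\dots,n.
\end{equation}

\begin{proposition}\label{reduction}
The formulas
\begin{equation}\label{policy}
x(\xi)=e^\xi w(\omega(\xi)),\qquad F_1(x(\xi))=\frac\nu\sigma e^\xi\bar\phi(\xi),\qquad F_2(x(\xi))=e^\xi
\end{equation}
define a bijection from the solutions $\omega:\R\to K$ of \eqref{sys} that satisfy \eqref{trans} onto the regular equilibria. Moreover:

\emph{(i)} Translations in $\xi$ correspond to rescalings. The rest points in $K$ correspond to the linear equilibria, which are given by \eqref{Phi}.

\emph{(ii)} Every regular equilibrium is smooth, has bounded proportions $F_1(x)/x$ and $F_2(x)/x$, and satisfies
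\begin{equation}\label{vF}
v(x)=\int_0^xF_2(t)^{p-1}dt,\qquad F_1(x)=\frac\nu\sigma\,\frac{F_2(x)}{F_2'(x)}.
\end{equation}

\emph{(iii)} If $a_n\le0$, every solution $\omega:\R\to K$ satisfies \eqref{trans}.
\end{proposition}

The proof is in Appendix B. Part (iii) says that the patient component of the payoff cannot carry a bubble when the value with commitment is infinite.

\subsection{Between the Two Linear Equilibria}

\begin{theorem}\label{between}
Let $0<p<1$, let $h$ be of the form \eqref{h}, and suppose that there are two linear equilibria, with consumption rates $z_-<z_+$. Then for every $x>0$ and every $c\in(z_-,z_+)$:

\emph{(i)} there is a regular equilibrium with $F_2(x)=cx$;

\emph{(ii)} there is a regular equilibrium with $v(x)=c^{p-1}x^p/p$.
\end{theorem}

The proof is in Appendix C.

\begin{remark}
The linear equilibria have the payoffs $z_\pm^{p-1}x^p/p$, so (ii) covers all the intermediate payoffs. None of the equilibria of the Theorem is linear. By \eqref{vF}, an equilibrium which holds Merton's proportion at every wealth must be linear. So discounting can affect the portfolio even with CRRA utility and constant market coefficients.
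\end{remark}

\section{Type I Discounting}

We now let $n=2$ and
\begin{equation}\label{small}
h(t)=\lambda e^{-\rho_1t}+(1-\lambda)e^{-\rho_2t},\qquad\rho_i=py+\epsilon\alpha_i.
\end{equation}
The solutions of \eqref{Phi} are then proportional to $\epsilon$, and their number does not depend on $\epsilon$.

\begin{theorem}\label{all}
Fix the market, $p\in(0,1)$, $\lambda\in(0,1)$ and real numbers $\alpha_1>\alpha_2$. There is $\epsilon_0>0$ such that the following holds for the discount function \eqref{small} with $0<\epsilon<\epsilon_0$.

\emph{(i)} If there is no linear equilibrium, there is no regular equilibrium.

\emph{(ii)} If $\alpha_2>0$, the linear equilibrium is the only regular equilibrium.

\emph{(iii)} Suppose that $\alpha_2\le0$ and that \eqref{Phi} has a solution, and let $z_+$ be the largest one. Every regular equilibrium satisfies $F_2(x)\le z_+x$. For each $x>0$ and $c\in(0,z_+]$, exactly one satisfies $F_2(x)=cx$. Of two distinct regular equilibria, one has a smaller consumption and a larger payoff at every wealth. The equilibrium payoffs at $x$ fill the interval $[z_+^{p-1}x^p/p,\infty)$.

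\emph{(iv)} If there are two linear equilibria, with rates $z_-<z_+$, the other regular equilibria are the rescalings of two policies $F^+$ and $F^-$. As $x$ goes from $0$ to $\infty$,
$$
\frac{F_2^+(x)}x\ \text{ decreases from $z_+$ to $z_-$},\qquad
\frac{F_2^-(x)}x\ \text{ increases from $0$ to $z_-$}.
$$
Their stock proportions satisfy
$$
\frac{F_1^-(x)}x<\frac{\mu}{(1-p)\sigma^2}<\frac{F_1^+(x)}x\qquad\text{for all }x>0.
$$
\end{theorem}

The proof is in Appendix D.

\begin{remark}
The example of \cite{EP} has $\alpha_1=1$, $\alpha_2=-1$, $p>\frac12$, $2\lambda-1>2\sqrt{p(1-p)}$ and $\epsilon$ small. It falls under (iii) and (iv), with
$$
z_\pm=\epsilon\,\frac{2\lambda-1\pm\sqrt{(2\lambda-1)^2-4p(1-p)}}{2p(1-p)}.
$$
For instance $p=9/10$ and $\lambda=7/8$ give $z_-=5\epsilon/3$ and $z_+=20\epsilon/3$. The linear equilibrium $z_+$ is the worst regular equilibrium. The linear equilibrium $z_-$ is not the best, since every self prefers any rescaling of $F^-$ to it. In fact there is no best one.
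\end{remark}

\section{Concluding Remarks}

For $0<p<1$ and a finite mixture of exponentials, two linear equilibria always come with a continuum of wealth-dependent ones. Near the critical discount rate, and for two exponentials, the set of regular equilibria is a point if the value with commitment is finite. Otherwise it is either empty or a Pareto ranked half-line.

Theorem \ref{between} does not assert that the intermediate equilibria are unique or monotone, or that they converge at the two ends of the wealth axis. We have proved these properties only in the setting of Theorem \ref{all}, and with a threshold $\epsilon_0$ that is not explicit. We have not treated infinite mixtures such as the hyperbolic discount functions.

\section{Appendix}

Throughout, $C$ denotes a positive constant which may change from line to line. Along a solution we write $R$ for $R(\phi(\xi))$ and $w$ for $w(\omega(\xi))$.

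\bigskip
{\bf A\quad Properties of the System \eqref{sys}}

\medskip
We begin with an identity. Suppose that $(\psi,\phi)$ solves \eqref{sys} with some continuous function $\tilde R(\xi)$ in place of $R(\phi)$. Averaging the equations for $\phi_i$ gives
\begin{equation}\label{w1}
rw=D\bar\phi'+(r-\tilde R)\bar\phi+1.
\end{equation}
The definition of $w$ gives $rw'=\sum_i\lambda_i\rho_i(\phi_i-\psi_i)-(1-p)D\bar\phi'$. We eliminate $\bar\phi'$ by \eqref{w1}, and $\sum_i\lambda_i\rho_i\psi_i$ by the definition of $w$, and find
\begin{equation}\label{w2}
r(w'+w-\bar\phi)=(1-p)\Big(\sum_i\lambda_iR_i\phi_i-\tilde R\bar\phi\Big).
\end{equation}
In particular $w'+w=\bar\phi$ along the solutions of \eqref{sys} in $K$.

\begin{lemma}\label{boundary}
\emph{(a)} A solution $\omega:\R\to K$ takes its values in $K^\circ$.

\emph{(b)} Let $L>0$ and $\theta\in[0,1]$, and let $\omega:[-L,L]\to K$ be a solution with $\omega(-L)=\theta\omega(L)$. Then $\theta>0$ and $\omega$ takes its values in $K^\circ$.
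\end{lemma}

\begin{proof}
Put $\Delta_1=\phi_1$ and $g_1=(\rho_1\psi_1-1)/p$. For $i\ge2$ put $\Delta_i=\phi_i-\phi_{i-1}$ and $g_i=(\rho_i\psi_i-\rho_{i-1}\psi_{i-1})/p$. Then
\begin{gather*}
D\Delta_i'=g_i-(y-R)\Delta_i,\\
g_1'=\rho_1\phi_1-1-pg_1,\qquad g_i'=\rho_i\phi_i-\rho_{i-1}\phi_{i-1}-pg_i\quad(i\ge2).
\end{gather*}
We show by induction on $i$ that $\Delta_i>0$ everywhere. First,
\begin{equation}\label{exit}
\Delta_i(\xi_0)=0\quad\text{and}\quad g_i(\xi_0)\le0
\end{equation}
cannot hold unless $\xi_0$ is the right end of the interval. Indeed, if $g_i(\xi_0)=0$, then $g_i'(\xi_0)$ equals $-1$ for $i=1$, and equals $(\rho_i-\rho_{i-1})\phi_{i-1}(\xi_0)<0$ for $i\ge2$. So \eqref{exit} always makes $g_i$ negative just after $\xi_0$. Then $\Delta_i$ is negative there too, and the solution leaves $K$.

At an interior zero of $\Delta_i$ we have $\Delta_i'=0$, so \eqref{exit} holds. Hence there is no such zero. In case (b), if $\Delta_i(L)=0$ then $g_i(L)\le0$. Since $g_i(-L)\le\theta g_i(L)$, this gives \eqref{exit} at $-L$, which is impossible. If $\theta=0$ then $\omega(-L)=0$, which gives \eqref{exit} at $-L$ for $i=1$. Thus $\theta>0$ and $\Delta_i(-L)=\theta\Delta_i(L)>0$. This completes the induction.

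Finally $u_i'=e^{p\xi}\phi_i>0$, so $\psi_i>0$ except possibly at $-L$. There $\psi_i(-L)=\theta\psi_i(L)>0$.
\end{proof}

\begin{lemma}\label{bounds}
There is a constant $C$, depending only on the parameters of the model, such that every solution $\omega:\R\to K$ satisfies
$$
|\phi_i'|\le C\phi_i,\qquad\phi_i\ge\frac1C,\qquad\frac1C\le\frac{\psi_i}{\phi_i}\le C,\qquad\frac1C\le\frac w{\bar\phi}\le C.
$$
Moreover
\begin{equation}\label{wint}
w(\omega(\xi))=\int_0^\infty e^{-t}\bar\phi(\xi-t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{boundary} we may define
\begin{equation}\label{j}
j_i\triangleq D\frac{\phi_i'}{\phi_i}+b-R=\frac{\rho_i\psi_i-1}{p\phi_i}+pD.
\end{equation}
From \eqref{sys} we get
\begin{equation}\label{flux}
(j_i\phi_i)'=(a_i+pR)\phi_i-1,
\end{equation}
and therefore
\begin{equation}\label{ric}
j_i'=a_i+pR-\frac1{\phi_i}-\frac{j_i(j_i-b+R)}D.
\end{equation}
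Thus $j_i'\le C-j_i^2/(2D)$. A large negative value of $j_i$ would lead to a blow-up to the right, and a large positive value to a blow-up to the left. So $|j_i|\le C$, which is the first bound. Integrating \eqref{flux} over $[\xi,\xi+\ell]$ gives
\begin{equation}\label{lower}
\ell\le\big(2\sup|j_i|+\ell\sup|a_i+pR|\big)\max_{[\xi,\xi+\ell]}\phi_i,
\end{equation}
and $\ell=1$ yields the second bound.

Now \eqref{j} gives $\psi_i\le C\phi_i$, while $u_i(\xi)\ge\int_{\xi-1}^\xi e^{pt}\phi_i(t)\,dt$ gives $\psi_i\ge\phi_i/C$. It follows that $|w|\le C\bar\phi\le C\sum_i\psi_i$. Since $u_i$ is positive and increasing, $e^\xi w\to0$ as $\xi\to-\infty$. Together with $(e^\xi w)'=e^\xi\bar\phi$ this proves \eqref{wint}, and \eqref{wint} gives $w\ge\bar\phi/C$.
\end{proof}

\bigskip
{\bf B\quad Proof of Proposition \ref{reduction}}

\medskip
{\it Step 1: first order conditions.} Let $F$ be a regular policy and let
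$$
v_i(x)\triangleq\E\int_0^\infty e^{-\rho_it}U(F_2(X(t)))\,dt,\qquad
\mathcal L^{\pi,\gamma}\triangleq(rx+\mu\pi-\gamma)\frac d{dx}+\frac{\sigma^2\pi^2}2\frac{d^2}{dx^2}.
$$
Then $v=\sum_i\lambda_iv_i$. Each $v_i$ is of class $C^3$ and satisfies
\begin{equation}\label{vi}
\rho_iv_i=U(F_2)+\mathcal L^{F_1,F_2}v_i.
\end{equation}
Indeed, $v_i$ is the finite increasing limit of the solutions of \eqref{vi} with zero boundary values on compact intervals, and on a given interval the solutions form an affine space of dimension two. By the Markov property,
\begin{equation}\label{Jd}
J_\delta(x,\zeta,c)=\E\Big[\int_0^\delta h(t)U(c(t)X(t))\,dt+\sum_i\lambda_ie^{-\rho_i\delta}v_i(X(\delta))\Big],
\end{equation}
where $X$ follows \eqref{wealth0}.

Suppose that $F$ is an equilibrium and take $(\zeta,c)$ constant. As $v_i\ge0$, we get a lower bound for \eqref{Jd} on multiplying $v_i$ by a smooth cutoff function equal to one near $x$. Differentiating this bound at $\delta=0$ gives
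\begin{equation}\label{HJB}
U(cx)+\mathcal L^{\zeta x,cx}v(x)-\sum_i\lambda_i\rho_iv_i(x)\le0.
\end{equation}
By \eqref{vi} there is equality when $(\zeta x,cx)=F(x)$. Hence
\begin{equation}\label{foc}
v'=F_2^{p-1},\qquad\mu v'+\sigma^2F_1v''=0.
\end{equation}

Conversely, suppose that \eqref{foc} holds and that $v_i$, $xv_i'$, $x^2v_i''$ are bounded in absolute value by $C(x^C+x^{-C})$. Then $v''<0$, so \eqref{HJB} holds for all $(\zeta,c)$ by concavity. For a bounded deviation, $X$ has moments of all real orders, bounded on $[0,1]$. It\^o's formula in \eqref{Jd} gives
$$
J_\delta-v(x)=\E\int_0^\delta\sum_i\lambda_ie^{-\rho_it}\big[U(cX)+\mathcal L^{\zeta X,cX}v_i(X)-\rho_iv_i(X)\big]dt.
$$
Replacing $e^{-\rho_it}$ by $1$ costs $O(\delta^2)$ and makes the integrand non-positive. So $F$ is an equilibrium.

\medskip
{\it Step 2: from equilibria to solutions.} Let $F$ be a regular equilibrium. By \eqref{foc}, $v''<0$, and $\xi=\log F_2(x)$ is an increasing $C^2$ diffeomorphism from $(0,\infty)$ onto an open interval $I$. Let $x(\xi)$ be its inverse. Again by \eqref{foc}, $\sigma F_1(x(\xi))=\nu x'(\xi)$. So $\log F_2(X)$ is a diffusion with volatility $\nu$. We write its drift as $\tilde B=y-pD-\tilde R$.

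Put $u_i(\xi)=v_i(x(\xi))$, and define $\psi_i,\phi_i$ by \eqref{u} and $u_i'=e^{p\xi}\phi_i$. Equation \eqref{vi} becomes
\begin{equation}\label{ui}
Du_i''+\tilde Bu_i'-\rho_iu_i+e^{p\xi}/p=0,
\end{equation}
which is \eqref{sys} with $\tilde R$ in place of $R(\phi)$.

Solutions of \eqref{wealth} with ordered initial values stay ordered, so the resolvents of $X$ preserve monotonicity. Thus every $v_i$ is nondecreasing. By the resolvent identity, $v_i-v_{i-1}$ is $\rho_{i-1}-\rho_i$ times the $\rho_i$-resolvent of $v_{i-1}$, so it is nondecreasing too. Hence $(\psi,\phi)\in K$.

From $v'=e^{(p-1)\xi}$ we get $x'=e^\xi\bar\phi$. Comparing the drift of $X=x(\log F_2(X))$ with \eqref{wealth} gives
\begin{equation}\label{budget}
Dx''+\tilde Bx'=rx+2(1-p)Dx'-e^\xi.
\end{equation}
Given $x'=e^\xi\bar\phi$, identity \eqref{w1} shows that \eqref{budget} is equivalent to $x=e^\xi w$. Hence $w'+w=\bar\phi$, and \eqref{w2} gives $\tilde R=R(\phi)$.

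The drift $\tilde B=B$ is therefore bounded. Such a diffusion reaches any finite level with positive probability, while $X$ stays in $(0,\infty)$. So $I=\R$. Condition \eqref{trans} is now the definition of $v_i$, and \eqref{policy} holds.

\medskip
{\it Step 3: from solutions to equilibria.} Let $\omega:\R\to K$ be a solution satisfying \eqref{trans}. It is smooth by Lemma \ref{boundary}. By Lemma \ref{bounds}, the function $x(\xi)=e^\xi w$ satisfies
$$
x'=e^\xi\bar\phi,\qquad 1/C\le x'/x\le C,\qquad|x''|\le Cx',\qquad e^\xi\le Cx.
$$
So it maps $\R$ onto $(0,\infty)$, and \eqref{policy} defines a smooth positive policy with bounded proportions. As \eqref{budget} holds with $\tilde B=B$, the process $x(\Xi)$ solves \eqref{wealth}. By \eqref{trans}, $v_i(x(\xi))=u_i(\xi)$. Thus $F$ is regular and determines $\omega$.

Next, $v'=e^{p\xi}\bar\phi/x'=e^{(p-1)\xi}$ and $v''x'=(p-1)v'$. These relations give \eqref{foc}. By Lemma \ref{bounds}, $|u_i'|+|u_i''|\le Cu_i$, and the growth condition of Step 1 follows. Hence $F$ is an equilibrium. By dominated convergence, $\hat u_i\to0$ at $-\infty$. So $v(0+)=0$, and \eqref{vF} follows from \eqref{foc}. This proves the bijection and (ii).

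The assertion on translations is clear from \eqref{policy}. At a rest point in $K$, put $z=R(\phi)$. Then $\psi_i=\phi_i=1/(a_i+pz)$, and the relation $z=R(\phi)$ reads
\begin{equation}\label{rest}
0=\sum_i\lambda_i\big(a_i-(1-p)z\big)\phi_i=1-\Phi(z).
\end{equation}
So the rest points in $K$ correspond to the solutions of \eqref{Phi}, and $w=\bar\phi=1/z$ there. They satisfy \eqref{trans} by direct calculation. They are the solutions fixed by all translations, so they give exactly the linear equilibria. This proves (i).

\medskip
{\it Step 4: proof of} (iii). Let $a_n\le0$ and let $\omega:\R\to K$ be a solution. In this step the constants may depend on $\omega$. Let $\tau_\ell$ be the hitting time of $\ell$ by $\Xi$.

We use the following classical facts \cite[Chapter II]{BS}. The solutions of $DH''+BH'=\rho_iH$ are spanned by a positive increasing solution $H_i$, with $H_i(0)=1$, and a positive decreasing one. For $\xi\le\ell$ we have $\E_\xi e^{-\rho_i\tau_\ell}=H_i(\xi)/H_i(\ell)$, and for $\xi\ge\ell$ the same formula holds with the decreasing solution. Since $B$ is bounded, we can compare $\Xi$ with Brownian motions with constant drift. This shows that the decreasing solution is unbounded at $-\infty$, and that $m_i\triangleq H_i'/H_i$ lies between two positive constants. Also $m_i\ge m_n$, because $\rho_i\ge\rho_n$, and
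\begin{equation}\label{m}
D(m_i'+m_i^2)+Bm_i=\rho_i.
\end{equation}

The function $u_i$ is a positive solution of \eqref{ui} with $\tilde B=B$. So $u_i\ge\hat u_i$ by It\^o's formula and Fatou's lemma. As in Steps 1 and 2, $\hat u_i$ is a nondecreasing solution of the same equation. The difference $u_i-\hat u_i$ is bounded at $-\infty$, whence
$$
u_i=\hat u_i+k_iH_i,\qquad k_i\ge0.
$$
We must show that every $k_i$ vanishes.

Let $i<n$. The strong Markov property gives $\hat u_n(0)\ge\hat u_n(\ell)/H_n(\ell)$ for $\ell\ge0$. Since $u_i'\le u_n'$, it follows that $u_i\le CH_n$ on $[0,\infty)$. On the other hand, \eqref{m} gives
$$
\rho_i-\rho_n\le D(m_i-m_n)'+C(m_i-m_n).
$$
Hence $\int_0^\infty(m_i-m_n)=\infty$, that is, $H_i/H_n\to\infty$. So $k_i=0$.

Suppose now that $k_n>0$. Since $B$ is bounded, the expected discounted time that $\Xi$ spends in $[\ell,\ell+1)$, when started at $\ell$, is bounded below uniformly in $\ell$. So for a nondecreasing function $f\ge0$,
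$$
\E_0\int_0^\infty e^{-\rho_nt}f(\Xi(t))\,dt\ge\frac1C\sum_{\ell=0}^\infty\frac{f(\ell)}{H_n(\ell)}.
$$
The left side equals $p\hat u_n(0)$ for $f=e^{p\xi}$. For $f=u_{n-1}=\hat u_{n-1}$ it equals $(\hat u_n(0)-\hat u_{n-1}(0))/(\rho_{n-1}-\rho_n)$. Therefore
\begin{equation}\label{sums}
\sum_{\ell=0}^\infty\frac{e^{p\ell}}{H_n(\ell)}<\infty,\qquad\sum_{\ell=0}^\infty\frac{u_{n-1}(\ell)}{H_n(\ell)}<\infty.
\end{equation}
We have $0\le R-R_n\le Cu_{n-1}'/u_n'$ and $u_n'\ge k_nH_n'\ge H_n/C$. Hence
$$
\int_\ell^{\ell+1}(R-R_n)\,d\xi\le C\,\frac{u_{n-1}(\ell+1)}{H_n(\ell+1)},
$$
and $R-R_n$ is integrable on $[0,\infty)$. In terms of the bounded function $q=m_n-p$, equation \eqref{m} reads
$$
Dq'+Dq^2+(b-R_n)q=R_n+(R-R_n)m_n.
$$
Here $R_n\le0$. Integrating, we find that $\int_0^\ell q$ is bounded above. This means that $H_n(\ell)\le Ce^{p\ell}$ for $\ell\ge0$, which contradicts the first part of \eqref{sums}. So $k_n=0$. \hfill$\square$

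\bigskip
{\bf C\quad Proof of Theorem \ref{between}}

\medskip
Let $f$ be the vector field of \eqref{sys} and $S_t$ its flow. Let $\mathcal I$ be the closed set of points whose whole orbit lies in $K$. By Lemma \ref{boundary}, $\mathcal I\subset K^\circ$. As there are two linear equilibria, $a_n<0$. So by Proposition \ref{reduction} every orbit in $\mathcal I$ gives a regular equilibrium. The zeros of $f$ in $K$ are the two rest points $\omega_\pm$ that correspond to $z_\pm$.

The zero $\omega_+$ is nondegenerate. Indeed, let $(\dot\psi,\dot\phi)$ be in the kernel of $f'(\omega_+)$, and let $\dot z$ be the derivative of $R$ in the direction $\dot\phi$. Then
$$
\dot\psi_i=\dot\phi_i=-\frac{p\,\dot z}{(a_i+pz_+)^2}.
$$
Differentiating the identity $\sum_i\lambda_i(a_i-(1-p)R(\phi))\phi_i=0$ and comparing with \eqref{rest}, we get $\Phi'(z_+)\dot z=0$. So $\dot z=0$ and the kernel is trivial.

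Define a continuous function $\Lambda$ on $\mathcal I$ and a number $\Lambda_0$ by
$$
\Lambda=w,\quad\Lambda_0=1/c\quad\text{for (i)};\qquad\quad
\Lambda=w^{-p}\sum_i\lambda_i\psi_i,\quad\Lambda_0=c^{p-1}\quad\text{for (ii)}.
$$
Along an orbit, $\Lambda$ equals $x/F_2(x)$ in the first case and $pv(x)/x^p$ in the second. Since we may rescale, it is enough to show that $\Lambda$ takes the value $\Lambda_0$. Note that $\Lambda(\omega_+)<\Lambda_0<\Lambda(\omega_-)$. By Lemma \ref{bounds}, the sublevel sets of $\Lambda$ in $\mathcal I$ are compact.

Suppose that the value $\Lambda_0$ is not taken. Then $\mathcal I_0=\{\omega\in\mathcal I:\Lambda<\Lambda_0\}$ is compact and $\mathcal I\setminus\mathcal I_0$ is closed. Choose a bounded open set $O\supset\mathcal I_0$ with $\overline O\cap\mathcal I=\mathcal I_0$. The orbit of each point of $\partial O$ leaves the closed set $K$. By compactness there is $L>0$ such that each of them does so at some time in $[-L,L]$. Consider the bounded open set
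$$
\Omega\triangleq\{\omega\in O:\ S_t\omega\in K^\circ\text{ for all }t\in[-L,L]\}\supset\mathcal I_0.
$$
If $\omega\in\overline\Omega$, then $S_t\omega\in K$ for $|t|\le L$. By the choice of $L$, this implies $\omega\in O$. We now compute the Brouwer degree of $S_{-L}-S_L$ on $\Omega$ in two ways.

First consider the maps $S_{-L}-\theta S_L$, $0\le\theta\le1$. If one of them vanishes at $\omega\in\overline\Omega$, Lemma \ref{boundary}(b) shows that $\omega\in\Omega$ and $\theta>0$. So there is no zero on $\partial\Omega$, and no zero at all for $\theta=0$. The degree is $0$.

Next consider the maps $(S_{-t}-S_t)/(2t)$, $0<t\le L$, extended continuously by $-f$ at $t=0$. If one of them vanishes at $\omega\in\overline\Omega$, the orbit of $\omega$ is constant or periodic, and is contained in $K$. So $\omega\in\mathcal I\cap\overline O=\mathcal I_0\subset\Omega$, and again there is no zero on $\partial\Omega$. The degree therefore equals that of $-f$ on $\Omega$. The only zero of $f$ in $\Omega$ is $\omega_+$, and it is nondegenerate. So the degree is $\pm1$, a contradiction. \hfill$\square$

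\bigskip
{\bf D\quad Proof of Theorem \ref{all}}

\medskip
Here $\epsilon$ is small, and the constants depend neither on $\epsilon$ nor on the solution. Note that $a_i$ and $R$ are $O(\epsilon)$.

\medskip
{\it Step 1: estimates.} We claim that every solution $\omega:\R\to K$ satisfies
\begin{equation}\label{slow}
\frac1{\phi_i}\le C\epsilon,\qquad\frac{|\phi_i'|}{\phi_i}\le C\epsilon.
\end{equation}
By \eqref{ric}, $j_i'\le C\epsilon-j_i(j_i-b+R)/D$. The blow-up argument of Lemma \ref{bounds} now gives $-C\epsilon\le j_i\le b+C\epsilon$. Hence $\phi_i'\le C\epsilon\phi_i$, and \eqref{lower} with $\ell=1/\epsilon$ gives the first estimate.

Equation \eqref{ric} then reads $j_i'=j_i(b-j_i)/D+O(\epsilon)$. Moreover \eqref{j} and $\psi_i\ge0$ give $j_i\ge pD-C\epsilon\ge pD/2$. So there is a constant $C_1$ such that $j_i'\ge\epsilon$ wherever $j_i\le b-C_1\epsilon$. If $j_i\le b-C_1\epsilon$ held at some point, it would hold to the left of that point, and $j_i$ would tend to $-\infty$ as $\xi\to-\infty$. Thus $j_i=b+O(\epsilon)$, which is the second estimate.

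\medskip
{\it Step 2: reduction to the plane.} Put
$$
Z\triangleq\frac1{\epsilon\bar\phi},\qquad s\triangleq\frac{\lambda\phi_1}{\bar\phi},\qquad P\triangleq\frac{\bar\phi'}{\epsilon\bar\phi},\qquad Q\triangleq\frac{s'}\epsilon.
$$
The inequalities $0\le\phi_1\le\phi_2$ mean $0\le s\le\lambda$. By \eqref{slow}, $Z$, $P$ and $Q$ are uniformly bounded. We have $R=\epsilon k(s)$, where
$$
k(s)\triangleq\frac{s\alpha_1+(1-s)\alpha_2}{1-p}
$$
has a constant slope $k'>0$. Let $\bar Z\ge1+\max_{[0,1]}|k|$ be a uniform bound for $Z$. We also put
$$
G(Z,s)\triangleq(\lambda-s)Z-(\alpha_1-\alpha_2)s(1-s),\qquad N(s)\triangleq(\alpha_1-\alpha_2)\frac{s(1-s)}{\lambda-s}.
$$
Thus $G=(\lambda-s)(Z-N(s))$ for $s<\lambda$. The function $N$ is strictly convex on $[0,\lambda)$, with $N'>0$.

Equation \eqref{flux} is $D\phi_i''+((b-R)\phi_i)'-(a_i+pR)\phi_i+1=0$. These two equations are equivalent to
\begin{gather*}
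D\bar\phi''+((b-R)\bar\phi)'-R\bar\phi+1=0,\\
Ds''+(b-R+2D\bar\phi'/\bar\phi)s'+\epsilon G=0,
\end{gather*}
that is, to
\begin{equation}\label{four}
\begin{aligned}
Z'&=-\epsilon ZP,&\qquad DP'&=-bP+k-Z+\epsilon(kP-DP^2+k'Q),\\
s'&=\epsilon Q,&DQ'&=-bQ-G+\epsilon(k-2DP)Q.
\end{aligned}
\end{equation}
In the variables $\eta=(Z,s)$ and $Y=(bP-k+Z,\,-bQ-G)$ this takes the form
\begin{equation}\label{fs}
\eta'=\epsilon f_1(\eta,Y),\qquad Y'=-\frac bDY+\epsilon f_2(\eta,Y),
\end{equation}
with polynomials $f_1,f_2$ independent of $\epsilon$. We multiply $f_1$ and $f_2$ by a smooth cutoff function equal to one on a large fixed ball. The ball is chosen to contain all the solutions of Step 1 and the set $[0,\bar Z]\times[0,1]\times\{|Y|\le1\}$.

We use the slow manifold theorem in the following form (\cite{Sak}; see also \cite{Fen}). \emph{If $f_1,f_2$ are smooth and compactly supported and $\epsilon$ is small, there is a map $\Theta:\R^2\to\R^2$ with $\|\Theta\|_{C^1}\le C\epsilon$, whose graph $Y=\Theta(\eta)$ is the union of the orbits of \eqref{fs} along which $Y$ is bounded.} On the graph, in the time $t=-\epsilon\xi/b$, the motion is
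\begin{equation}\label{plane}
\frac{dZ}{dt}=Z\big(k(s)-Z+\Theta_1(Z,s)\big),\qquad\frac{ds}{dt}=G(Z,s)+\Theta_2(Z,s).
\end{equation}
Note that $t\to+\infty$ corresponds to small wealth.

Since $G(Z,\lambda)<0$, we can fix $\bar s\in(0,\lambda)$ with $G<0$ on $[0,\bar Z]\times[\bar s,\lambda]$. For small $\epsilon$, $ds/dt\le-1/C$ there. A solution of \eqref{plane} which stays in $[0,\bar Z]\times[0,\lambda]$ for all $t\in\R$ must therefore stay in
$$
\mathcal R\triangleq[0,\bar Z]\times[0,\bar s].
$$
We call a solution $\R\to\mathcal R$ of \eqref{plane} \emph{complete}. We have shown that each solution $\omega:\R\to K$ gives a complete solution with $Z>0$.

Conversely, a complete solution with $Z>0$ lifts to a solution of \eqref{four}. This gives functions $0\le\phi_1\le\phi_2$ which solve the second order equations above. Define $\psi_i$ by the second equation of \eqref{sys}; the first one then holds as well. Since $|\psi_i|\le C(1+\bar\phi)$ and $|\bar\phi'|\le C\epsilon\bar\phi$, the nondecreasing function $u_i$ tends to $0$ at $-\infty$. So $\psi_i\ge0$. The solutions $\omega:\R\to K$ thus correspond exactly to the complete solutions with $Z>0$.

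\medskip
{\it Step 3: rest points.} The rest points of \eqref{plane} in $\mathcal R$ lift to rest points of \eqref{four}. Those with $Z>0$ are the solutions of $Z=k(s)=N(s)$, $0<s<\lambda$. They do not depend on $\epsilon$, and they correspond to the linear equilibria, with $z=\epsilon Z$.

If $Z=0$, then $Q=0$ forces $G=0$, so $s=0$. The origin is indeed a rest point. For \eqref{four} has the rest point $(Z,s,P,Q)=(0,0,P_0,0)$, where $P_0=k(0)/b+O(\epsilon)$ solves
$$
P_0\big(b-\epsilon k(0)+\epsilon DP_0\big)=k(0),
$$
and this point must lie on the graph. Note that $P_0$ has the sign of $\alpha_2$, and that $\Theta_2(0,0)=0$.

Say that two points are \emph{strictly ordered} if one is larger than the other in both coordinates. All the rest points lie on the curve $Z=N(s)$, so any two of them are strictly ordered.

Let $A$ be the Jacobian matrix of \eqref{plane}. On $\mathcal R$,
\begin{equation}\label{coop}
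A_{12}=Z(k'+O(\epsilon))\ge0,\qquad A_{21}=\lambda-s+O(\epsilon)>0.
\end{equation}
At a rest point, $A_{22}=-(\lambda-s)N'(s)+O(\epsilon)<0$. Also $A_{11}=Z(-1+O(\epsilon))<0$ at a rest point with $Z>0$, while $A_{11}=bP_0$ at the origin. Therefore
\begin{equation}\label{gap}
A_{11}-A_{21}<0,\qquad A_{12}-A_{22}>0
\end{equation}
at every rest point, except possibly at the origin when $\alpha_2>0$.

Finally, $\mathcal R$ is forward invariant. The line $Z=0$ is invariant, and the field points inwards on $Z=\bar Z$ and on $s=\bar s$. On $s=0$ we have $ds/dt\ge(\lambda-C\epsilon)Z\ge0$.

\medskip
{\it Step 4: complete solutions are ordered.} The velocity of a complete solution, and the difference of two complete solutions, solve linear systems whose off-diagonal entries are non-negative, by \eqref{coop}. A nonzero solution of such a system never vanishes. Once it is in the open positive or the open negative quadrant, it stays there. Hence it stays in a single closed quadrant near $t=+\infty$, and likewise near $t=-\infty$. Applied to the velocity, this shows that every complete solution converges to a rest point at each end.

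Now take two distinct complete solutions. If $\alpha_2>0$, assume that $Z$ is bounded away from zero on both. We claim that they are strictly ordered at all times.

If this fails at $t_0$, it fails for all $t\le t_0$. After exchanging the two solutions if necessary, their difference $(d_1,d_2)$ satisfies $d_1\ge0\ge d_2$ for $t\le t_0$. Their limits at $-\infty$ are then not strictly ordered, so they are the same rest point, and \eqref{gap} holds there. Let $\bar A(t)$ be the average of $A$ on the segment between the two solutions. The function $V=d_1-d_2$ is positive for $t\le t_0$, and near $-\infty$ it satisfies
$$
\frac{dV}{dt}=(\bar A_{11}-\bar A_{21})d_1+(\bar A_{12}-\bar A_{22})d_2<0.
$$
This is incompatible with $V\to0$ as $t\to-\infty$, and the claim is proved.

\medskip
{\it Step 5: proof of} (ii). Let $\alpha_2>0$. For a regular equilibrium, \eqref{trans} and $R\ge R_2$ give $\psi_i\le1/(a_i+pR_2)\le1/R_2$. By Lemma \ref{bounds}, $Z$ is bounded away from zero. If the corresponding complete solution were not constant, Step 4 applied to its translates would show that $Z$ is strictly monotone. Its limits would then be two different rest points with $Z>0$. But \eqref{Phi} has only one solution.

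\medskip
{\it Step 6: proof of} (i) {\it and} (iii). In both cases $\alpha_2\le0$. By Proposition \ref{reduction} and Step 2, the regular equilibria correspond exactly to the complete solutions with $Z>0$.

Let $\mathcal A$ be the union of the orbits of all complete solutions. It is the decreasing intersection of the forward images of $\mathcal R$ under the flow, so it is compact and connected. It contains the origin. By Step 4, any two of its points are strictly ordered. So the coordinate $Z$ maps $\mathcal A$ homeomorphically onto an interval $[0,Z_+]$, and $s$ is an increasing function of $Z$ on $\mathcal A$.

A flow on a compact interval fixes the end points, and each open interval between consecutive rest points is a single orbit. If there is no linear equilibrium, then $Z_+=0$, which proves (i). Otherwise $\epsilon Z_+=z_+$. The solutions of \eqref{Phi} cut $(0,z_+]$ into one or two open intervals. To each of them corresponds one nonlinear equilibrium up to rescaling, and there are no others.

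Along such an equilibrium, $1/\bar\phi=\epsilon Z$ is strictly monotone and its range is the open interval in question. By \eqref{wint}, the same is true of $F_2(x)/x=1/w$. So for given $x$, and $c$ in that interval, exactly one rescaling has $F_2^\kappa(x)=cx$. This proves the first two assertions of (iii).

In particular, the consumption functions of distinct equilibria never meet, and \eqref{vF} ranks the payoffs. The payoff of $F^\kappa$ at $x$ is
$$
x^p\int_0^1\left(\frac{F_2(\kappa xt)}{\kappa xt}\right)^{p-1}t^{p-1}\,dt.
$$
This is continuous and strictly monotone in $\kappa$. Its limits are $c^{p-1}x^p/p$, where $c$ is an end point of the interval, with the value $\infty$ for $c=0$. The last assertion of (iii) follows.

\medskip
{\it Step 7: proof of} (iv). Let $s_-<s_+$ be the values of $s$ at the two linear equilibria. Since $N-k$ is strictly convex, $N>k$ on $(0,s_-)$ and $N<k$ on $(s_-,s_+)$. Let $F^-$ and $F^+$ be the equilibria given by the orbits in $\mathcal A$ over these two intervals. Along each orbit, $Z$ and $s$ move in the same direction.

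Fix $s^*\in(s_-,s_+)$, independently of $\epsilon$. If the orbit of $F^+$ were decreasing in $t$, then at $s=s^*$ equation \eqref{plane} would give
$$
k(s^*)-C\epsilon\le Z\le N(s^*)+C\epsilon,
$$
which is false for small $\epsilon$. So this orbit is increasing in $t$. In the same way, the orbit of $F^-$ is decreasing in $t$. Since $t$ decreases with wealth, the consumption rates behave as stated.

Finally, \eqref{policy} gives $F_1(x)/x=(\nu/\sigma)\bar\phi/w$. By \eqref{wint}, $\bar\phi>w$ when $\bar\phi$ increases with $\xi$, which is the case of $F^+$. Likewise $\bar\phi<w$ in the case of $F^-$. \hfill$\square$

\end{document}
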